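# Red Queen Theory of Evolution Strategies: Universality and Sharp Intransitivity Bounds for Bounded Fitness Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution strategies (ES) replace raw rewards by Z-scores or ranks, and the result is often modeled as rescaled gradient ascent on the smoothed reward. We determine how far this model holds for arbitrary Borel rewards, when ES uses $N$ independent isotropic Gaussian perturbations of fixed size. (1) For every nontrivial shaping rule that is bounded, shift invariant, and monotone, the smoothed reward and the mean update can be prescribed independently. Given a uniformly continuous function $f$ and a bounded, uniformly continuous vector field $V$, at every small perturbation size some deterministic reward has nearly the same smoothing as $f$, while its mean update is nearly a positive multiple of $V$. For Z-scores, any four reward values suffice to approximate every such field, whereas three values always admit an objective. (2) For large $N$, the normalized Z-score drift is within $O(\log N/\sqrt N)$ of a rescaled gradient of a trimmed mean, uniformly over rewards and dimensions. No choice of objective improves this order. (3) Among the rules in (1), the least achievable worst-case deviation, relative to the speed on a linear reward, is $e^{-\Theta(N)}$. A winsorized rule attains this order with asymptotic Gaussian efficiency arbitrarily close to one.

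## 1 Introduction

ES can fine-tune large language models (LLMs) with a few dozen perturbations per step [Qiu et al., 2026]. Practical implementations shape the rewards of each batch before using them, typically by ranks [Wierstra et al., 2014, Salimans et al., 2017] or by Z-scores.

Yokoi and Sato [2026] prove that Z-score-normalized ES with small steps follows a diffusion whose drift is the exact finite-batch mean update $b$. Their coefficient models replace $b$ by $\nabla R_\sigma/\sigma_R$, the gradient of the smoothed reward divided by the reward spread. Their progress theorem keeps the difference between $b$ and a normalized gradient as an unestimated residual. They also show that the Z-score is an optimal shaping under a Gaussian reward law.

Three questions remain. (a) *Possible dynamics*: how much does the smoothed reward constrain the exact drift? (b) *Implicit objective*: what does Z-score ES ascend when nothing is assumed about the reward law? (c) *Optimal shaping*: which bounded rule comes closest to having an objective?

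We answer them by viewing a shaping rule as a differential one-form on the space of reward laws. A rule is called admissible if it is bounded, shift invariant, monotone in the individual's own reward, and nontrivial.

**(C1) Every admissible rule is universal.** For every $N\ge2$ and small perturbation size, suitable rewards approximately realize any uniformly continuous landscape together with any bounded, uniformly continuous drift field, up to a speed factor (Theorem 4.2). In particular, the stochastic iterates can descend forever, at every step size (Corollary 4.3). For Z-scores, arbitrary drift fields appear exactly when four reward values are available (Theorem 4.4).

**(C2) Z-score ES ascends a trimmed mean, up to an error of optimal order.** For large $N$, the worst-case distance of the normalized drift from a rescaled gradient is $\Theta(\log N/\sqrt N)$ (Theorem 4.5). The upper bound needs no smoothness, moment, or low-rank condition.

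**(C3) The best admissible rules have exponentially small error.** No admissible rule has relative error below $2^{1-N}$, and an explicit winsorized rule achieves $e^{-\Omega(N)}$ (Theorem 4.6).

## 2 Related Work

**Objectives of shaped updates.** With an infinite population, truncation selection improves a quantile of the reward [Ollivier et al., 2017, Akimoto and Ollivier, 2013]. Group relative policy optimization (GRPO) uses the same Z-score as ES. Vojnovic and Yun [2025] describe it through a group-relative preference, which becomes a pairwise comparison for groups of two and a normalized mean for infinite groups. Our selection form is built from the same preference. For binary rewards, Davis and Recht [2025] identify the objective as a monotone transform of the success probability.

**Failures of normalization.** Pairwise comparisons of random variables can be intransitive [Steinhaus and Trybuła, 1959], which anticipates the case $N=2$. Gao et al. [2026] find a rotational GRPO field when the reward itself depends on the group, whereas our rewards are fixed functions of one parameter vector. Cho and Han [2026] report that Z-score normalization makes small-population ES collapse on LLMs, and attribute this to the loss of reward scale.

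**Universality and integrability.** Theorem 4.2 is analogous to universality results for excess demand [Debreu, 1974], competing species [Smale, 1976], and learning in games [Andrade et al., 2021]. The contrast between two- and three-dimensional one-forms is classical in utility theory [Samuelson, 1950]. Our proofs use oscillations at separated frequencies, an idea from Nash [1954] and Gromov [1986]. They also use the standard link between trimmed means and winsorization [Huber and Ronchetti, 2009].

## 3 Formulation and Modeling

### 3.1 Problem Setting

Let $R:\mathbb R^D\to\mathbb R$ be a deterministic Borel reward. Write $R_\sigma(\theta)=\mathbb ER(\theta+\sigma\epsilon)$ with $\epsilon\sim\mathcal N(0,I_D)$, whenever this exists. For $N\ge2$, a *shaping rule* is a Borel function $k:\mathbb R\times\mathbb R^{N-1}\to\mathbb R$, and ES iterates

$$\theta_{t+1}=\theta_t+\alpha\hat g(\theta_t),\qquad \hat g(\theta)=\frac1{\sigma N}\sum_{i=1}^Nk(R_i;R_{-i})\,\epsilon_i,\qquad R_i=R(\theta+\sigma\epsilon_i).\tag{1}$$

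The $\epsilon_i$ are fresh independent standard Gaussian vectors, and $R_{-i}$ lists the other rewards in index order. The *drift* is $b=\mathbb E\hat g$, and $\sigma b$ is the normalized drift.

The Z-score $(R_i-\mu_R)/s_R$, formed from the batch mean and the batch standard deviation with divisor $N$, is the rule

$$z(r;y)=\frac{\sqrt n\,(r-m)}{\sqrt{W+(r-m)^2}},\qquad n=N-1,\quad m=\frac1n\sum_jy_j,\quad W=\frac Nn\sum_j(y_j-m)^2,\tag{2}$$

with $0/0=0$. We write $z_N$ when $N$ matters. The squared Z-scores of a batch sum to at most $N$, so $\mathbb Ez(R_1;R_{-1})^2\le1$ and $\sigma\|b\|\le1$.

### 3.2 Admissible Shaping Rules

**Definition 3.1** (Admissibility)**.** A rule is *admissible* if it has the following properties.

1. **Boundedness:** $|k|\le B$ for some finite $B$.
2. **Shift invariance:** $k(r+a;y+a\mathbf 1)=k(r;y)$ for all $a\in\mathbb R$.
3. **Monotonicity:** $k(\cdot\,;y)$ is nondecreasing for all $y$, and nonconstant for a set of $y$ of positive Lebesgue measure.

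It is *scale invariant* if also $k(ar;ay)=k(r;y)$ for all $a>0$.

Examples include Z-scores with or without a constant added to the denominator, nonconstant monotone rank weights, softmax weights, and clipped centered rewards.

Dropping any one property permits an exact gradient. The unbounded rule $r-m$ has drift $\nabla R_\sigma$. The rule $\tanh r$ has drift $\nabla\mathbb E\tanh R_1$. The nonmonotone rule $\tanh s_R$ has drift $N^{-1}\nabla\mathbb E\tanh s_R$.

### 3.3 The Selection Form

Give the finite signed measures on $\mathbb R$ the total variation norm, and identify densities with their measures. A bounded rule defines the multilinear form

$$\mathcal K(\mu_1,\dots,\mu_N)=\int k\,d(\mu_1\otimes\cdots\otimes\mu_N),\qquad|\mathcal K|\le B\prod_i\|\mu_i\|.$$

If $P_\theta$ is the law of $R(\theta+\sigma\epsilon)$, differentiating the Gaussian density gives

$$b(\theta)=\mathcal K(\nabla P_\theta,P_\theta,\dots,P_\theta).\tag{3}$$

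For any family of laws $P_\xi$ that is smooth in total variation, we therefore define the *selection form*

$$\omega=\sum_i\mathcal K(\partial_iP_\xi,P_\xi,\dots,P_\xi)\,d\xi_i .$$

If $\omega=\lambda\,dM$ for smooth functions $\lambda$ and $M$, then $\omega\wedge d\omega=0$. A form in three variables is *contact* at a point where $\omega\wedge d\omega\ne0$.

**Proposition 3.2** (Bounded selection is not integrable)**.** *For every admissible rule there is a smooth three-parameter family of mean-zero densities, supported in a common bounded interval, whose selection form is contact at some point.*

To see the mechanism, split the reward law into two clusters. Sliding both upward is favored in proportion to the distance moved. Transferring mass to the lower cluster is penalized by at most $2B$, however far apart the clusters are. A long slide can therefore pay for a transfer that returns the law to its starting point. Appendix A gives the proof.

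## 4 Theoretical Analysis

**Definition 4.1** (Intransitivity)**.** The *intransitivity* of a rule is

$$\Gamma(k)=\sup\ \min_s\,\langle\sigma b(\gamma(s)),\gamma'(s)\rangle,$$

where the supremum is over $D$, $\sigma$, Borel rewards, and closed unit-speed $C^1$ curves $\gamma$. Its *linear speed* is $S(k)=\mathbb E[k(g_1;g_2,\dots,g_N)g_1]$ for independent standard normal $g_i$.

Thus $\Gamma$ measures how strongly selection can point forward around an entire loop. The number $S$ is the normalized speed on the reward $\langle e_1,\theta\rangle/\sigma$, and the ratio $\Gamma/S$ is unaffected by multiplying $k$ by a positive constant. For Z-scores, $S(z_N)=\mathbb Es_R\to1$.

Suppose that every reward admits a $C^1$ function $M$ and a scalar function $\lambda$ with $\|\sigma b-\lambda\sigma\nabla M\|\le\Delta$ everywhere. Evaluating at a maximum of $M\circ\gamma$ gives

$$\Gamma(k)\le\Delta.\tag{4}$$

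A lower bound on $\Gamma$ therefore applies to every proposed objective at once.

### 4.1 Analysis of the Possible Dynamics

Let $\mathbb B^d$ be the closed unit ball of $\mathbb R^d$, embedded in the first $d$ coordinates of $\mathbb R^D$. Write $\bar\theta$ for those coordinates of $\theta$.

**Theorem 4.2** (Universality)**.** *Let $k$ be admissible, $d\ge1$, and $\delta\in(0,1)$. There are $c>0$ and $H<\infty$, depending only on $(k,d,\delta)$, with the following property.*

*Let $D\ge d$, and let $f:\mathbb R^D\to\mathbb R$ and $V:\mathbb R^D\to\mathbb B^d$ be uniformly continuous. For every sufficiently small $\sigma>0$ and every $\tau>0$, some deterministic Borel reward $R$ satisfies, on all of $\mathbb R^D$,*

$$|R-f|\le H,\qquad\max_{0\le j\le3}\|\nabla^j(R_\sigma-f_\sigma)\|\le\tau,\tag{5}$$

$$\|\sigma b-cV\|\le\delta c.\tag{6}$$

*If $k$ is scale invariant, any $H>0$ can be prescribed without changing $c$. For Z-scores, one can take $c\ge c_0(d,\delta)/\sqrt N$ for all $N\ge2$, where $c_0(d,\delta)>0$.*

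The speed $c$ depends on neither $D$ nor $\sigma$. The reward is bounded whenever $f$ is. Since (6) holds at every state, it also controls the stochastic algorithm.

**Corollary 4.3** (Behavior of the iterates)**.** *Run (1) from a deterministic $\theta_0$ on a reward given by Theorem 4.2.*

*(i) If $V=e_1$, then for every $\alpha>0$, almost surely,*

$$\liminf_{T\to\infty}\langle\theta_T,e_1\rangle/T\ge(1-\delta)c\alpha/\sigma .$$

*With $f(\theta)=-\langle\theta,e_1\rangle$, the reward of the iterates therefore tends to $-\infty$, although $\|\nabla R_\sigma+e_1\|\le\tau$ everywhere.*

*(ii) Suppose $V$ depends only on $\bar\theta$ and is $L$-Lipschitz. Let $\dot x=V(x)$ with $x(0)=\bar\theta_0$, and put $h=c\alpha/\sigma$ and $t=Th$. Then*

$$\mathbb E\max_{i\le T}\|\bar\theta_i-x(ih)\|\le e^{Lt}\Big(\delta t+Lht+\frac{2B}c\sqrt{d\,ht}\Big).$$

Arbitrary drift fields do not require a rich set of reward values.

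**Theorem 4.4** (The threshold is four values)**.** *Consider Z-score shaping with any $N\ge2$.*

*(i) If $R$ takes at most three values, then $b=\lambda\nabla M$ for smooth functions $\lambda>0$ and $M$.*

*(ii) Fix any four distinct real numbers, $d\ge1$, and $\delta\in(0,1)$. There is $c>0$ such that, for every $D\ge d$, every uniformly continuous $V:\mathbb R^D\to\mathbb B^d$, and all sufficiently small $\sigma$, some Borel reward with values among these four satisfies (6).*

For example, a binary correctness score plus $0.1$ times a binary format score can take four values. Appendices B and C prove the results of this subsection.

### 4.2 Analysis of the Implicit Objective

Let $Q_\theta$ be the quantile function of $P_\theta$. For a continuous $\chi:[0,1]\to[0,1]$ that vanishes near both endpoints, define the unnormalized trimmed mean

$$M_\chi(\theta)=\int_0^1\chi(s)\,Q_\theta(s)\,ds .$$

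It is $C^1$ for every Borel reward (Lemma D.1).

For $N\ge400$, put $u=8\log N/(N-1)$, so that $u\le1/8$. Let $\chi_N$ be zero outside $[u,1-u]$, one on $[2u,1-2u]$, and linear in between.

**Theorem 4.5** (Implicit objective of Z-score ES)**.**

*(i) Let $N\ge400$. For every $D$, $\sigma$, Borel reward, and $\theta$, the Z-score drift satisfies*

$$\|\sigma b(\theta)-\lambda(\theta)\,\sigma\nabla M_{\chi_N}(\theta)\|\le\frac{26\log N}{\sqrt N}\tag{7}$$

*for some $\lambda(\theta)\in(0,\infty)$.*

*(ii) There are absolute constants $c_1,c_2>0$ such that, for all $N\ge2$,*

$$c_1\frac{\log N}{\sqrt N}\le\Gamma(z_N)\le c_2\frac{\log N}{\sqrt N}.$$

By (i), the flow $\dot\theta=b(\theta)$ strictly increases the trimmed mean wherever its normalized speed exceeds the right side of (7). By (ii) and (4), no other objective has a worst-case error of smaller order, even if it is tailored to the reward. The proof is in Appendix D.

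### 4.3 Application: Choosing a Shaping Rule

The following rule removes most of this error. Put $m_0=\lfloor(N-1)/2\rfloor$ and fix an integer $1\le j\le m_0/8$. From the other rewards in the batch, form two disjoint groups of size $m_0$ by index.

Let $l$ and $h$ be the $4j$-th smallest and $4j$-th largest rewards of the first group. Let $l'$ and $h'$ be the $j$-th smallest and $j$-th largest rewards of the second. The *cross-winsorized rule* is

$$w_j(r;y)=\frac{\operatorname{clip}(r;l,h)-(l+h)/2}{\max\{h-l,\;h'-l'\}},\tag{8}$$

with $0/0=0$. It is admissible and scale invariant, with $B=1/2$.

**Theorem 4.6** (Least possible intransitivity)**.**

*(i) Every admissible rule satisfies $\Gamma(k)\ge2^{1-N}S(k)>0$.*

*(ii) There is a weight $\chi$, depending only on $(N,j)$, such that for every $D$, $\sigma$, Borel reward, and $\theta$, the drift of $w_j$ satisfies*

$$\|\sigma b(\theta)-\lambda(\theta)\,\sigma\nabla M_\chi(\theta)\|\le2e^{-j/4}$$

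*for some $\lambda(\theta)\in(0,\infty)$.*

*(iii) If $N\to\infty$ and $j/m_0\to\beta\in(0,1/8)$, then $S(w_j)$ has a positive limit, and*

$$\liminf\frac{S(w_j)^2}{\mathbb E\,w_j(g_1;g_2,\dots,g_N)^2}\ge(1-8\beta)^2 .$$

*Consequently, the infimum of $\Gamma(k)/S(k)$ over admissible rules is $e^{-\Theta(N)}$ as $N\to\infty$.*

The ratio in (iii) is the finite-batch version of the shaping ratio of Yokoi and Sato [2026, Proposition 3.2] at a standard Gaussian law. It is at most one for every rule. The proof is in Appendix E.

## 5 Discussion

**Possible dynamics.** The geometric assumptions of Yokoi and Sato concern $R_\sigma$ and its first three derivatives. Theorem 4.2 approximates these derivatives while choosing the drift freely. For example, $f$ may have a nondegenerate maximum with a large spectral gap while $V$ points away from it. This is consistent with their Theorem 4.3, and it shows that the residual in that theorem can cancel the entire improvement term.

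**Motion in the Neutral Regime.** For Lipschitz $f$ and small $\sigma$ and $\tau$, our rewards have $\sigma_R\gg\sigma\|\nabla R_\sigma\|$, which places them in that paper's Neutral Regime. Its neutral noise scale per coordinate is $\eta=\alpha/(\sigma\sqrt N)$. For Z-scores, Theorem 4.2 produces a directed step of at least a constant times $\eta$, with a constant independent of $N$. The resulting displacement grows like $\eta T$, compared with $\eta\sqrt T$ for diffusion in one coordinate. Sustained selection without lasting improvement recalls the Red Queen hypothesis [Van Valen, 1973].

**Optimal shaping.** Table 1 compares rules without assuming a reward law. The centered-rank rule $(N-1)^{-1}\sum_j\operatorname{sign}(r-y_j)$ has the same drift for all $N$, so its entry follows from Theorem 4.6 (i) with $N=2$.

Table 1: **Relative intransitivity of shaping rules.**

| Rule | $\Gamma/S$ |
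|---|---|
| Centered ranks | at least $1/2$ for every $N$ |
| Z-score | $\Theta(\log N/\sqrt N)$ |
| Cross-winsorized, fixed $\beta$ | $e^{-\Theta(N)}$ |
| Any admissible rule | at least $2^{1-N}$ |

**Limitations.** These are worst-case results. The universal rewards oscillate at and below the smoothing scale, and we have not tested whether LLM rewards show comparable circulation. The speed $c$ from our proof decays quickly with $d$. The constants in the upper bounds are not optimized and give no information at $N=30$. The two exponents in Theorem 4.6 agree only up to a constant factor. Antithetic sampling and adaptation of $\sigma$ or of the covariance are outside the model.

## 6 Conclusion

At any finite population size, bounded, shift-invariant, monotone shaping prevents ES from having an objective on all rewards. On suitable rewards it can approximate arbitrary dynamics, independently of the smoothed landscape. For Z-scores, the worst-case deviation from rescaled gradient ascent has exact order $\log N/\sqrt N$, and a trimmed mean attains that order. Cross-winsorization makes the deviation exponentially small in $N$, and no admissible rule achieves faster than exponential decay relative to its linear speed.

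## References

Y. Akimoto and Y. Ollivier. Objective improvement in information-geometric optimization. In *FOGA*, 2013.

G. P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. In *COLT*, 2021.

S. Cho and G. Han. Reward-aware population scaling of evolutionary strategies in LLM fine-tuning. arXiv:2607.19408, 2026.

D. Davis and B. Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651, 2025.

G. Debreu. Excess demand functions. *Journal of Mathematical Economics*, 1, 1974.

J. Gao, Y. Shi, P. Hu, and E. M. Harrison. When rewards depend on the group, GRPO plays a tournament. arXiv:2611.02404, 2026.

H. Geiges. *An Introduction to Contact Topology*. Cambridge University Press, 2008.

M. Gromov. *Partial Differential Relations*. Springer, 1986.

P. J. Huber and E. M. Ronchetti. *Robust Statistics*. Wiley, second edition, 2009.

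J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 60, 1954.

Y. Ollivier, L. Arnold, A. Auger, and N. Hansen. Information-geometric optimization algorithms: A unifying picture via invariance principles. *JMLR*, 18, 2017.

X. Qiu et al. Evolution strategies at scale: LLM fine-tuning beyond reinforcement learning. In *ICML*, 2026.

T. Salimans, J. Ho, X. Chen, S. Sidor, and I. Sutskever. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.

P. A. Samuelson. The problem of integrability in utility theory. *Economica*, 17, 1950.

S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology*, 3, 1976.

H. Steinhaus and S. Trybuła. On a paradox in applied probabilities. *Bulletin de l'Académie Polonaise des Sciences*, 7, 1959.

L. Van Valen. A new evolutionary law. *Evolutionary Theory*, 1, 1973.

M. Vojnovic and S.-Y. Yun. What is the alignment objective of GRPO? arXiv:2502.18548, 2025.

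D. Wierstra, T. Schaul, T. Glasmachers, Y. Sun, J. Peters, and J. Schmidhuber. Natural evolution strategies. *JMLR*, 15, 2014.

S. Yokoi and I. Sato. Adaptive and neutral theory of evolution strategies for large language models. In *NeurIPS*, 2026.

## A Nonintegrability of Bounded Selection (Proposition 3.2)

Throughout the appendices, $\varphi$ and $\Phi$ are the standard normal density and distribution function.

**Response to a shift.** Let $k(dr;y)$ be the Stieltjes measure of $k(\cdot\,;y)$, and put $\mu(dr,dy)=k(dr;y)\,dy$. By admissibility, $\mu$ is a nonzero, locally finite, nonnegative measure on $\mathbb R^N$ that is invariant under diagonal shifts. If the density $p$ is Gaussian, or Lipschitz with compact support, integration by parts gives

$$A(p):=\mathcal K(-p',p,\dots,p)=\int p^{\otimes N}d\mu.\tag{9}$$

In particular, $S(k)=A(\varphi)>0$.

Choose an even density $\psi\in C_c^\infty(\mathbb R)$ that is positive on a large enough interval to have $A(\psi)>0$. Write $\psi_s=\psi(\cdot-s)$.

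**Two clusters.** For $p\in[0,1]$, consider

$$P_{s,p,y}=(1-p)\psi_s+p\,\psi_{s+y}.$$

Its selection form is $\omega=A\,ds+\beta_p\,dp+\beta_y\,dy$. By shift invariance, the coefficients do not depend on $s$. Dropping the mixed terms in (9) gives

$$A\ge\big((1-p)^N+p^N\big)A(\psi)\ge A_0:=2^{1-N}A(\psi).$$

Boundedness gives $|\beta_p|\le2B$. Also, $\beta_y=0$ at $p=0$, and $\beta_y=A$ at $p=1$.

Put $\vartheta=(\beta_p\,dp+\beta_y\,dy)/A$, a form in the variables $(p,y)$. Its integral around the rectangle $[0,1]\times[0,L]$ is at least $L-4B/A_0$, which is positive for large $L$. By Green's theorem, $d\vartheta\ne0$ at an interior point $(p_0,y_0)$. Since

$$\omega\wedge d\omega=A^2\,ds\wedge d\vartheta,$$

the form $\omega$ is contact at $\xi_0=(-p_0y_0,\,p_0,\,y_0)$.

**Fixing the mean.** The mean of $P_\xi$ is $s+py$, which vanishes at $\xi_0$. For $\ell>2$, define

$$P^\ell_\xi=\Big(1-\frac2\ell\Big)P_\xi+\frac{1-a}\ell\,\psi_\ell+\frac{1+a}\ell\,\psi_{-\ell},\qquad a=\frac12\Big(1-\frac2\ell\Big)(s+py).$$

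Near $\xi_0$, this is a probability density with mean zero.

As $\ell\to\infty$, the map $\xi\mapsto P^\ell_\xi$ converges to $\xi\mapsto P_\xi$ in $C^2$ near $\xi_0$. Because $\mathcal K$ is bounded and multilinear, the selection forms converge in $C^1$. Hence the form of $P^\ell$ is contact at $\xi_0$ for some finite $\ell$. Restricting $\xi$ to a small ball gives a common bounded support. $\square$

## B Proof of Theorem 4.2 and Corollary 4.3

### B.1 Oscillating Maps

We use Darboux's theorem [Geiges, 2008, Theorem 2.5.1]: if a smooth one-form in three variables is contact at a point, then it equals $dx_3+x_1dx_2$ in suitable smooth coordinates centered at that point.

Setting $\zeta=(x_1+ix_2)/\sqrt2$ and $t=x_3+x_1x_2/2$ turns this into

$$\omega=dt+\operatorname{Im}(\zeta^*d\zeta),$$

where $\zeta^*$ is the complex conjugate. We identify one-forms on $\mathbb R^d$ with vector fields.

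**Lemma B.1.** *Let $\omega$ be smooth near a closed ball $U\subset\mathbb R^3$ and contact at its center. For all $d\ge1$ and $\delta>0$, there is a uniformly continuous map $\xi:\mathbb B^d\times\mathbb R^d\to U$ with the following properties. It is smooth in $x$, its first and second $x$-derivatives are uniformly bounded, and the pullback of $\omega$ by $x\mapsto\xi(v,x)$ is everywhere within $\delta/4$ of $v$.*

*Proof.* List the vectors $\pm e_1,\dots,\pm e_d$ as $u_1,\dots,u_{2d}$. Put $\rho_j=\sqrt{(1+\langle v,u_j\rangle)/2}$, so that $\rho_j\le1$ and $\sum_j\rho_j^2u_j=v$. For small $a>0$, define $\xi$ in the coordinates above by

$$\zeta_j=a^j\rho_j\exp\big(ia^{-2j}\langle u_j,x\rangle\big),\qquad\zeta=\sum_j\zeta_j,\qquad t=-\sum_{j<l}\operatorname{Im}(\zeta_j^*\zeta_l).$$

The image lies in the chart and in $U$ when $a$ is small. The stated regularity is immediate from the formulas.

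We have $\operatorname{Im}(\zeta_j^*d\zeta_j)=\rho_j^2\langle u_j,dx\rangle$ and

$$dt=\sum_{j<l}\big[\operatorname{Im}(\zeta_l^*d\zeta_j)-\operatorname{Im}(\zeta_j^*d\zeta_l)\big].$$

The pullback is therefore

$$\langle v,dx\rangle+2\sum_{j<l}\operatorname{Im}(\zeta_l^*d\zeta_j).$$

Each summand has norm at most $a^{l-j}\le a$. The error is thus at most $4d^2a$, which is below $\delta/4$ for small $a$. $\square$

### B.2 Construction of the Reward

We first allow a *random landscape*, meaning a Markov kernel $\Lambda$ that assigns a reward law to each $x\in\mathbb R^D$. Its drift is defined by (3) with $P_\theta=\mathbb E\Lambda(\theta+\sigma\epsilon)$. Equivalently,

$$\sigma b^\Lambda(\theta)=\mathbb E\big[\epsilon_1\,\mathcal K\big(\Lambda(\theta+\sigma\epsilon_1),\dots,\Lambda(\theta+\sigma\epsilon_N)\big)\big].\tag{10}$$

**Constant fields.** Take the family from Proposition 3.2 and the map from Lemma B.1. Put $\mathcal C=\{P_\xi:\xi\in U\}$, $F_v(x)=P_{\xi(v,x)}$, and $G(v,x)=F_v(cx)$.

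Consider the landscape $\Lambda_v(x)=G(v,\bar x/\sigma)$, and write $x_0=c\bar\theta/\sigma$. Since $F_v$ has bounded first and second derivatives,

$$P_\theta=\mathbb EF_v(x_0+c\bar\epsilon)=F_v(x_0)+O(c),$$

$$\sigma\nabla P_\theta=c\,\mathbb E\nabla F_v(x_0+c\bar\epsilon)=c\nabla F_v(x_0)+O(c^2).$$

The implied constants depend only on $(k,d,\delta)$, and derivatives beyond coordinate $d$ vanish. By (3), $\sigma b^{\Lambda_v}$ equals $c$ times the pullback in Lemma B.1, up to $O(c^2)$. Fix $c$ small enough that

$$\|\sigma b^{\Lambda_v}(\theta)-cv\|\le\delta c/2\qquad\text{for all }v,\ \theta,\ \sigma.\tag{11}$$

Besides (11), the remaining steps use only two facts. The map $G$ is uniformly continuous with values in $\mathcal C$. The set $\mathcal C$ is a compact set of mean-zero densities supported in some interval $[-H_0,H_0]$.

**Varying fields.** Let $\mathsf T_a$ shift a law by $a$, and define

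$$\Lambda(x)=\mathsf T_{f(x)}G(V(x),\bar x/\sigma),\qquad\Lambda^\theta(x)=\mathsf T_{f(\theta)}G(V(\theta),\bar x/\sigma).$$

By shift invariance, $\Lambda^\theta$ has the same drift as $\Lambda_{V(\theta)}$.

On compact subsets of $L^1$, $\|\mathsf T_aP-P\|\to0$ uniformly as $a\to0$. Hence

$$\|\Lambda(x)-\Lambda^\theta(x)\|\le\varpi(\|x-\theta\|)$$

for a nondecreasing function $\varpi\le2$ that is independent of $\sigma$ and tends to zero at zero. Multilinearity in (10) and Cauchy–Schwarz give

$$\|\sigma b^\Lambda(\theta)-\sigma b^{\Lambda^\theta}(\theta)\|\le BN\big(\mathbb E\,\varpi(\sigma\|\epsilon\|)^2\big)^{1/2}.$$

By dominated convergence, the right side is at most $\delta c/4$ for all small $\sigma$. Fix such a $\sigma$. The landscape $\Lambda$ is then uniformly continuous in total variation.

**Removing the randomness.** For a large integer $K$, let $[x]$ be $x$ with its first coordinate rounded down to a multiple of $1/K$. Define $R(x)$ as the quantile of $\Lambda([x])$ at level $Kx_1-\lfloor Kx_1\rfloor$, using level $1/2$ when this number is zero. Then $R$ is Borel. On each segment where $[x]$ is constant, $R$ maps the uniform law to $\Lambda([x])$.

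Let $h$ be the density of $\mathcal N(\theta,\sigma^2I_D)$, or one of its $\theta$-derivatives of order at most three. Let $h_K$ be its average over each segment, so that $\|h-h_K\|_1\le\|\partial_1h\|_1/K$. The image of $h_K\,dx$ under $R$ is exactly $\int h(x)\Lambda([x])\,dx$. Therefore the image of $h\,dx$ differs from $\int h(x)\Lambda(x)\,dx$ in total variation by at most

$$\frac{\|\partial_1h\|_1}K+\|h\|_1\sup_x\|\Lambda([x])-\Lambda(x)\|.$$

This tends to zero uniformly in $\theta$ as $K\to\infty$. By (3), the drift of $R$ converges uniformly to $b^\Lambda$, which proves (6).

The function $R(x)-f([x])$ is bounded by $H_0$ and has mean zero on each segment. Thus

$$\Big|\int h\,(R-f)\Big|\le H_0\frac{\|\partial_1h\|_1}K+\|h\|_1\sup_x|f([x])-f(x)|.$$

For large $K$, this proves (5) with $H=2H_0$.

If $k$ is scale invariant, dilating all laws in $\mathcal C$ by one positive factor leaves (11) unchanged. Hence $H$ can be prescribed.

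### B.3 Dependence on the Population Size for Z-Scores

It remains to obtain (11) with $c\ge c_0/\sqrt N$.

**A family with rare outliers.** Let $\mathsf U$, $\mathsf U_+$, and $\mathsf U_-$ be the uniform laws on $[-1,1]$, $[0,1]$, and $[-1,0]$. Put $(y_1,y_2,y_3)=(-1,1,-2)$. For $\nu\in(0,\infty)^3$, define

$$P^N_\nu=\mathsf U+\sum_{i=1}^3\nu_i\Big[\frac{\mathsf T_{\sqrt Ny_i}\mathsf U-\mathsf U}N-\frac{y_i}{\sqrt N}(\mathsf U_+-\mathsf U_-)\Big].$$

This family is affine in $\nu$ and has mean zero. On each compact set of $\nu$, it consists of probability densities once $N$ is large. Let $\omega_N$ be its selection form.

**The limiting form.** Let $N\to\infty$ along any sequence of parameters converging to $\nu$. Among $N-1$ draws, the counts near the three points $\sqrt Ny_i$ converge in law to independent Poisson variables $\Pi_i$ with means $\nu_i$. In (2), we get $m\to0$ and $W/N\Rightarrow X$, where

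$$X=\tfrac13+\Pi_1+\Pi_2+4\Pi_3 .$$

Put $g(a)=\mathbb E(X+a)^{-1/2}$. Since $|z|/\sqrt N\le1$, the mean of $z/\sqrt N$ tends to $y_ig(y_i^2)$ when its first argument has law $\mathsf T_{\sqrt Ny_i}\mathsf U$. It tends to zero when that law is $\mathsf U$.

When the first argument has law $\mathsf U_\pm$, the mean of $z$ tends to $\pm g(0)/2$. Uniform integrability holds here because $\mathsf U_\pm\le3P^N_\nu$ for large $N$, which bounds the second moment of $z$ by $3$.

Consequently $\sqrt N\omega_N\to\omega_\infty$ uniformly on compact sets, where

$$\omega_\infty=\sum_iy_i\big(g(y_i^2)-g(0)\big)d\nu_i=\big(g(0)-g(1)\big)\big[d(\nu_1-\nu_2)+2\rho\,d\nu_3\big],\qquad\rho=\frac{g(0)-g(4)}{g(0)-g(1)}.$$

The function $\rho$ is smooth and depends only on $\nu_+=\nu_1+\nu_2$ and $\nu_3$. Thus $\omega_\infty$ is contact wherever $\partial\rho/\partial\nu_+\ne0$.

Strict convexity of $g$ gives $\rho<4$. As $\nu_+\to\infty$ with $\nu_3=1$, Poisson concentration gives $g(0)-g(a)\sim\frac a2\nu_+^{-3/2}$ for $a\in\{1,4\}$, so $\rho\to4$. Hence $\rho$ is not constant in $\nu_+$, and a contact point exists.

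**Smoothing.** Apply Lemma B.1 to $\omega_\infty$ on a ball $U\subset(0,\infty)^3$ centered at that point. Put

$$G(v,x)=P^N_{\xi(v,\kappa x)},\qquad\tilde\xi(v,x)=\mathbb E\,\xi(v,x+\kappa\bar\epsilon)\in U.$$

Because the family is affine, the landscape $\Lambda_v$ has $P_\theta=P^N_{\tilde\xi(v,\kappa\bar\theta/\sigma)}$. Its normalized drift is therefore exactly $\kappa$ times the pullback of $\omega_N$ by $\tilde\xi(v,\cdot)$.

As $\kappa\to0$, $\tilde\xi$ and its first $x$-derivatives converge uniformly to those of $\xi$. Fix $\kappa=\kappa(d,\delta)$ so that the pullback of $\omega_\infty$ by $\tilde\xi$ is within $\delta/3$ of $v$. For $N\ge N_0(d,\delta)$, the pullback of $\sqrt N\omega_N$ is then within $\delta/2$ of $v$. This is (11) with $c=\kappa/\sqrt N$.

Appendix B.2 covers the finitely many remaining $N$, which completes the proof of Theorem 4.2. $\square$

### B.4 Proof of Corollary 4.3

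By Minkowski's inequality, each coordinate of $\hat g$ has second moment at most $B^2/\sigma^2$. Hence $\sum_t\alpha(\hat g(\theta_t)-b(\theta_t))$ is a martingale whose coordinates have increments of variance at most $\alpha^2B^2/\sigma^2$. The martingale strong law and (6) give the limit in (i), and (5) gives the statement about the reward.

For (ii), compare each step with $hV(\bar\theta_i)$. The drift differs from it by at most $\delta h$, and the differential equation has one-step error at most $Lh^2$. By Doob's inequality, the expected maximal norm of the projected martingale is at most

$$2\alpha B\sqrt{dT}/\sigma=(2B/c)\sqrt{d\,ht}.$$

The discrete Gronwall inequality gives the claim. $\square$

## C Proof of Theorem 4.4

**Three values.** Let the values lie in $\{r_0<r_1<r_2\}$, and put $x=P(\{r_1\})$ and $y=P(\{r_2\})$. The selection form is $a_1dx+a_2dy$, where

$$a_i=\mathcal K(\delta_{r_i}-\delta_{r_0},P,\dots,P)$$

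is a polynomial in $(x,y)$. By (2), $z(r_2;\cdot)\ge0\ge z(r_0;\cdot)$, and the two do not vanish together. Hence $a_2>0$ on the closed simplex.

Extend $h=a_1/a_2$ to a smooth, compactly supported function on $\mathbb R^2$. Let $\Psi(x,y)$ be the value at abscissa zero of the solution of $dy/dx=-h$ through $(x,y)$. Then $\Psi$ is smooth, $\partial_y\Psi>0$, and $d\Psi=\partial_y\Psi\,(dy+h\,dx)$. By (3), $b=\lambda\nabla M$ with $M(\theta)=\Psi(x(\theta),y(\theta))$ and $\lambda=a_2/\partial_y\Psi$.

**Four values.** By shift invariance, take the values to be $0<x_1<x_2<x_3$, and let $p_i$ be the mass at $x_i$. The selection form $\sum_ia_i\,dp_i$ has polynomial coefficients, with $a_i(0)=\sqrt{N-1}$ and

$$\partial_ja_i(0)=(N-1)\big[z(x_i;x_j,0,\dots,0)-z(x_i;0,\dots,0)-z(0;x_j,0,\dots,0)\big].$$

By scale invariance, the last two terms do not depend on $i$ or $j$.

The batch $(x_i,x_j,0,\dots,0)$ has variance

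$$\frac{N(x_i-x_j)^2+(N-2)(x_i+x_j)^2}{2N^2}.$$

For $i>j$, it follows that

$$\partial_ja_i(0)-\partial_ia_j(0)=(N-1)\,\phi\Big(\log\frac{x_i}{x_j}\Big),\qquad\phi(s)=\frac{\sqrt2\,N}{\sqrt{N+(N-2)\coth^2(s/2)}}.$$

Since $s\coth(s/2)$ is increasing on $(0,\infty)$, the ratio $\phi(s)/s$ is strictly decreasing. Thus $\phi$ is strictly subadditive. With $s=\log(x_2/x_1)$ and $s'=\log(x_3/x_2)$, at $p=0$ we have

$$\omega\wedge d\omega=(N-1)^{3/2}\big[\phi(s)+\phi(s')-\phi(s+s')\big]\,dp_1\wedge dp_2\wedge dp_3\ne0.$$

By continuity, $\omega$ is contact at an interior point of the simplex.

Now apply Appendix B.2 to this family with $f=0$. Densities were used there only to handle shifts by $f$, and zero means only to prove (5). The proof of (6) therefore applies, and the quantile construction takes only the four given values. $\square$

## D Proof of Theorem 4.5

### D.1 Preliminaries

Write $Y=R(\theta+\sigma\epsilon)$, with distribution function $F=F_\theta$ and quantile function $Q=Q_\theta$. Recall that $Q(s)\le t$ if and only if $s\le F(t)$.

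**Lemma D.1.** *The function $M_\chi$ is $C^1$, and*

$$\sigma\nabla M_\chi(\theta)=\mathbb E[T(Y)\epsilon],\qquad T(r)=\int_{-\infty}^r\chi(F(t))\,dt .$$

*Proof.* Put $X(a)=\int_0^a\chi$. Fubini's theorem gives

$$M_\chi(\theta)=\int\big[X(1)\mathbf 1_{t\ge0}-X(F_\theta(t))\big]\,dt .$$

The vector $\sigma\nabla F_\theta(t)=-\mathbb E[\mathbf 1_{Y>t}\,\epsilon]$ is continuous in $\theta$ and has norm at most one. Since $\chi$ vanishes near both endpoints, the integrand is therefore zero outside a bounded $t$-interval, locally uniformly in $\theta$. Differentiate under the integral and apply Fubini again. $\square$

We also need a standard Gaussian estimate. If a random variable $h\in[0,1]$ has $\mathbb Eh\le p\le1$, then for every unit vector $w$,

$$\mathbb E[h\langle w,\epsilon\rangle^2]\le2p\log(e/p).\tag{12}$$

Indeed, the left side is at most $tp+\mathbb E(\langle w,\epsilon\rangle^2-t)_+\le tp+2e^{-t/2}$, and we take $t=2\log(1/p)$.

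Finally, a binomial variable $Z$ with mean $a$ satisfies the Chernoff bounds $\Pr(Z\le a/2)\le e^{-a/8}$ and $\Pr(Z\ge2a)\le e^{-a/3}$.

### D.2 Upper Bound

Represent the other $n=N-1$ rewards as $Y_j=Q(U_j)$, where the $U_j$ are independent uniform variables, independent of $\epsilon$. Abbreviate $z(r)=z(r;Y_1,\dots,Y_n)$ and $a(r)=\mathbb Ez(r)$. Then $\sigma b=\mathbb E[a(Y)\epsilon]$.

For $s\in[u,2u]$, put $Y^s=\operatorname{clip}(Y;Q(s),Q(1-s))$. We have

$$Y^s-Q(s)=\int_{-\infty}^Y\mathbf 1\{s\le F(t)<1-s\}\,dt .$$

Averaging over $s$ and applying Lemma D.1 gives

$$\sigma\nabla M_{\chi_N}=\frac1u\int_u^{2u}\mathbb E[Y^s\epsilon]\,ds.\tag{13}$$

It suffices to compare $\sigma b$ with $\lambda\,\mathbb E[Y^s\epsilon]$ for a single $\lambda$ independent of $s$.

**Tails.** The function $a$ is nondecreasing, and $\mathbb Ea(Y)^2\le1$ by Jensen's inequality. For the median $r_0=Q(1/2)$, we have $|a(Y)|\ge|a(r_0)|$ with probability at least $1/2$. Hence $a(r_0)^2\le2$.

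Since $Y^s$ lies between $Y$ and $r_0$, the variable $a(Y)-a(Y^s)$ has $L^2$ norm at most $1+\sqrt2<3$. It vanishes outside an event of probability at most $4u$. Cauchy–Schwarz and (12) give

$$\big\|\mathbb E[(a(Y)-a(Y^s))\epsilon]\big\|\le3\sqrt{8u\log N}=\frac{24\log N}{\sqrt n}.\tag{14}$$

If $Y^u$ is constant, then so is every $Y^s$, and (13) and (14) prove (7) with $\lambda=1$. Assume from now on that $Y^u$ is not constant.

**A typical batch.** Let $\mathcal G$ be the event that, for every integer $i\ge0$ with $2^iu\le1$, each of the intervals $(0,2^iu)$ and $(1-2^iu,1)$ contains at least $2^{i-1}un$ of the $U_j$. The Chernoff bound gives

$$\Pr(\mathcal G^c)\le2\sum_{i\ge0}N^{-2^i}\le4/N .$$

Since $|z|\le\sqrt N$ and $\mathcal G$ is independent of $\epsilon$, the event $\mathcal G^c$ contributes at most $4/\sqrt N$ in norm to $\mathbb E[z(Y^s)\epsilon]$.

On $\mathcal G$, both $(0,x)$ and $(1-x,1)$ contain at least $nx/4$ points, for every $x\in[u,1]$. It follows that, for every $t$,

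$$\#\{j:Y_j>t\}\ge\frac n8\Pr(Y^s>t),\qquad\#\{j:Y_j\le t\}\ge\frac n8\Pr(Y^s\le t).$$

For the first inequality, the right side is zero if $t\ge Q(1-s)$. Otherwise $x=1-F(t)$ exceeds $u$, and $\Pr(Y^s>t)\le2x$. The second inequality follows in the same way with $x=F(t)$.

Condition on a batch in $\mathcal G$, with $m$ and $W$ as in (2). Put $x=Y^s-m$ and $v^2=\mathbb E_\epsilon x^2$. Integrate the two inequalities against $2|t-m|\,dt$, over $t>m$ and $t<m$ respectively. This yields

$$W\ge Nv^2/8.\tag{15}$$

In particular, $W\ge N\operatorname{Var}(Y^u)/8>0$ on $\mathcal G$. Hence

$$\lambda:=\mathbb E\big[\mathbf 1_{\mathcal G}\sqrt{n/W}\big]$$

is positive and finite.

**Linearization.** The variable $Y^s$ equals each of its two endpoints with probability at least $u$, so $x^2\le v^2/u$. If $v=0$, the linearization error below vanishes. Otherwise, (2) and (15) give

$$\Big|z(Y^s)-\sqrt{\frac nW}\,x\Big|\le\frac{\sqrt n\,|x|^3}{2W^{3/2}}\le\frac{12}{Nu^{3/2}}\,h,\qquad h:=\frac{ux^2}{v^2}.$$

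Here $h\in[0,1]$ and $\mathbb E_\epsilon h=u$. By Cauchy–Schwarz and (12), $\mathbb E_\epsilon[h\,|\langle w,\epsilon\rangle|]\le u\sqrt{2\log N}$ for every unit vector $w$. Therefore

$$\Big\|\mathbb E_\epsilon[z(Y^s)\epsilon]-\sqrt{\frac nW}\,\mathbb E[Y^s\epsilon]\Big\|\le\frac{12\sqrt{2\log N}}{N\sqrt u}\le\frac6{\sqrt N}.$$

Average over the batch, and add (14) and the contribution of $\mathcal G^c$. For $N\ge400$,

$$\|\sigma b-\lambda\,\mathbb E[Y^s\epsilon]\|\le\frac{24\log N}{\sqrt n}+\frac{10}{\sqrt N}\le\frac{26\log N}{\sqrt N}.$$

Together with (13), this proves part (i). The upper bound in (ii) follows from (4), and from $\sigma\|b\|\le1$ when $N<400$.

### D.3 Lower Bound

By Theorem 4.6 (i), which is proved independently in Appendix E, $\Gamma(z_N)>0$ for each $N$. It therefore suffices to treat large $N$. The construction uses rare large rewards to mask and unmask a very small slope.

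**The reward.** Take $\sigma=1$, $D=3$, and

$$R(x)=R^0(x)+\kappa x_3,\qquad R^0(x)=\mathbf 1_{x_1>0}+4\cdot\mathbf 1_{x_2>0}.$$

Fix $N$ and let $\kappa\downarrow0$. If $R^0$ is nonconstant on the batch, the weights converge to the Z-scores of $R^0$. Otherwise they equal the Z-scores of the third coordinates. By dominated convergence, the drift converges uniformly on compact sets to a field $b^0$, so it suffices to work with $b^0$.

By independence of the coordinates, the first two components of $b^0$ are the drift for $R^0$. The third is $\pi_NS(z_N)$, where $\pi_N$ is the probability that $R^0$ is constant on the batch.

**The loop.** For $t\in\mathbb R/2\pi\mathbb Z$, define $j_1(t)$ and $j_2(t)$ by

$$j_1+j_2=\frac{2+\cos t}5,\qquad j_1+4j_2=\frac{14+\sin t}{20}.$$

Both are at least $1/60$.

Fix a continuous periodic function $h$ of mean zero, with $h=1$ where $\cos t\le1/4$ and $h\ge0$ where $\cos t\le3/4$. Put $p_i=j_i\log N/N$ and

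$$\gamma(t)=\Big(\Phi^{-1}(p_1),\ \Phi^{-1}(p_2),\ N^{-1/50}\int_0^th\Big).$$

This is a closed $C^1$ curve with nonzero velocity. For $i=1,2$, we have $\varphi(\gamma_i)\ge|\gamma_i|\,p_i$ and $|\gamma_i|\sim\sqrt{2\log N}$. Hence

$$\|\gamma'(t)\|\le C/\sqrt{\log N}\tag{16}$$

for an absolute constant $C$.

**The drift along the loop.** All estimates below are uniform in $t$. Fix $\delta>0$. Outside an event of probability $N^{-\Omega(1)}$, the other $N-1$ values of $R^0$ contain no fives, and the numbers of ones and fours are within a factor $1\pm\delta$ of $j_1\log N$ and $j_2\log N$. On the exceptional event we use $|z|\le\sqrt N$. Since $\delta$ is arbitrary, (2) gives

$$\sqrt{\frac{\log N}N}\;\mathbb Ez(r)=\frac r{\sqrt{j_1+16j_2}}+o(1),\qquad r\in\{0,1,4,5\}.$$

Also, $\pi_N=(1+o(1))N^{-(j_1+j_2)}$ and $S(z_N)\to1$.

The law of $R^0$ is that of $B_1+4B_2$ for independent Bernoulli variables with means $p_i$. Differentiating this law in (3) gives

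$$\langle b^0(\gamma),\gamma'\rangle=\sqrt{\frac{\log N}N}\Big(\frac{\cos t}{20\sqrt{j_1+16j_2}}+o(1)\Big)+(1+o(1))\,N^{-(2+\cos t)/5-1/50}\,h(t).$$

Where $\cos t\le1/4$, the second term is at least $(1+o(1))N^{-0.47}$ and dominates the first. Where $\cos t>1/4$, the first term is at least a positive constant times $\sqrt{\log N/N}$. In that range, the second term can be negative only if $\cos t>3/4$, and then it is $O(N^{-0.55})$.

Thus $\langle b^0,\gamma'\rangle\ge c'\sqrt{\log N/N}$ on the whole loop, for an absolute $c'>0$. Dividing by (16) proves the lower bound. $\square$

## E Proof of Theorem 4.6

### E.1 Lower Bound for Every Rule

Take $\sigma=1$ and $D=3$. Let $a(x)\in[0,1)$ be the polar angle of $(x_1,x_2)$ divided by $2\pi$. For $\ell=2\pi\varrho$ with $\varrho$ large, define

$$R(x)=\ell\big(a(x)-\mathbf 1\{\Phi(x_3)<a(x)\}\big),\qquad\gamma(s)=\big(\varrho\cos(s/\varrho),\ \varrho\sin(s/\varrho),\ 0\big),\quad s\in[0,\ell).$$

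At $\theta=\gamma(s)$, the variable $\ell\,a(\theta+\epsilon)$ has density $h(\cdot-s)$ on $[0,\ell)$. Integration in polar coordinates gives

$$h(x)=\varrho^{-1}\varphi\big(\varrho\sin(x/\varrho)\big)\,\mathbb E\big(g_1+\varrho\cos(x/\varrho)\big)_+ .$$

This function is smooth and $\ell$-periodic, and it converges to $\varphi$ locally uniformly as $\ell\to\infty$.

The image under $\Phi$ of the third coordinate is uniform and independent of the angle. The reward density is therefore

$$p_s(r)=(1-|r|/\ell)_+\,h(r-s).$$

It satisfies $\|\partial_sp_s+\partial_rp_s\|_1=2/\ell$. Equations (3) and (9) give

$$\langle b(\gamma(s)),\gamma'(s)\rangle\ge A(p_s)-2B/\ell .$$

Fix $L>0$ and put $t=s/\ell$. Uniformly in $s$ and $|x|\le L$,

$$p_s(s+x)=(1-t)\varphi(x)+o(1),\qquad p_s(s-\ell+x)=t\,\varphi(x)+o(1).$$

Restrict the integral in (9) to the two corresponding disjoint cubes, and use the shift invariance of $\mu$. This gives

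$$A(p_s)\ge\big((1-t)^N+t^N\big)\int_{[-L,L]^N}\varphi^{\otimes N}d\mu-o(1).$$

Let $\ell\to\infty$ and then $L\to\infty$. We obtain $\Gamma(k)\ge2^{1-N}A(\varphi)=2^{1-N}S(k)$, which proves (i).

### E.2 The Cross-Winsorized Rule

Use the notation of Appendix D.1. Represent the two groups as $Q(U_i)$ and $Q(U'_i)$ with independent uniform variables, and put $u=2j/m_0\le1/4$. In terms of order statistics, define

$$\mathcal G_1=\{U_{(4j)}>u,\ \ U_{(m_0+1-4j)}<1-u\},\qquad\mathcal G_2=\{U'_{(j)}\le u,\ \ U'_{(m_0+1-j)}\ge1-u\}.$$

Each of the four conditions concerns a binomial count with mean $2j$. By the Chernoff bounds, $\mathcal G_1\cap\mathcal G_2$ fails with probability at most $4e^{-j/4}$. Since $|w_j|\le1/2$ and these events are independent of $\epsilon$, failure contributes at most $2e^{-j/4}$ to the norm of $\sigma b$.

Set

$$\chi(s)=\Pr\big(\mathcal G_1,\ U_{(4j)}\le s<U_{(m_0+1-4j)}\big).$$

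This weight is continuous, vanishes outside $[u,1-u]$, and does not depend on the reward. Moreover,

$$\mathbb E\big[\mathbf 1_{\mathcal G_1}(\operatorname{clip}(r;l,h)-l)\big]=\int_{-\infty}^r\Pr(\mathcal G_1,\ l\le t<h)\,dt=\int_{-\infty}^r\chi(F(t))\,dt=T(r).$$

On $\mathcal G_1\cap\mathcal G_2$,

$$h-l\le Q(1-u)-Q(u)\le h'-l',$$

so the denominator in (8) is $h'-l'$.

Suppose first that $Q(1-u)>Q(u)$. The two groups and $\epsilon$ are independent, and the centering term in (8) does not involve $\epsilon$. By Lemma D.1, the event $\mathcal G_1\cap\mathcal G_2$ therefore contributes exactly

$$\lambda\,\mathbb E[T(Y)\epsilon]=\lambda\,\sigma\nabla M_\chi,\qquad\lambda=\mathbb E\Big[\frac{\mathbf 1_{\mathcal G_2}}{h'-l'}\Big]\in(0,\infty).$$

If instead $Q(1-u)=Q(u)$, then $l=h$ on $\mathcal G_1$. Both this contribution and $T$ vanish, and we take $\lambda=1$. This proves (ii).

### E.3 Gaussian Efficiency

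For standard normal rewards, the order statistics in (8) converge in probability to the corresponding normal quantiles. Hence

$$w_j(g_1;g_2,\dots,g_N)\to\frac{\operatorname{clip}(g_1;-a,a)}{2a'},\qquad a=\Phi^{-1}(1-4\beta),\quad a'=\Phi^{-1}(1-\beta).$$

Gaussian integration by parts gives $\mathbb E[g_1\operatorname{clip}(g_1;-a,a)]=\Pr(|g_1|<a)=1-8\beta$. Also, $\mathbb E\operatorname{clip}(g_1;-a,a)^2\le1$. Dominated convergence now proves (iii), with $S(w_j)\to(1-8\beta)/(2a')$.

Finally, fix $\beta\in(0,1/8)$ and take $j=\lfloor\beta m_0\rfloor$. Parts (ii) and (iii) with (4) give $\Gamma(w_j)/S(w_j)\le e^{-\Omega(N)}$. Part (i) gives the exponential lower bound for every admissible rule. $\square$
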